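# The Information Leakage of Permutation Ciphers with Limited Delay or Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Liu showed that an i.i.d. source can be encrypted by a secret permutation and then compressed, with no loss in compression rate or key rate. Their encryptor may have to hold the whole source block. We ask how much information leaks if no symbol may wait more than $w$ steps, or if only $a$ symbols may be stored. We consider a finite-alphabet i.i.d. source and any asymptotically optimal compressor, at a distortion level where the optimal test channel is unique and the rate-distortion function is positive and not locally linear. For large $w$ and $a$, the minimum leakage per symbol is asymptotic to $\Gamma_{\rm d}/w$ and $\Gamma_{\rm m}/a$ respectively. We give variational formulas for both constants in terms of the canonical correlations of the test channel. The minimum key rate attains these constants, and an unlimited key does not improve them. Suppose the $r$ nonzero canonical correlations share a value $\rho$, as they do for binary sources and for lossless compression. Then $\Gamma_{\rm d}=\frac r2\arcsin^2\rho$, the constant $\Gamma_{\rm m}$ is given by an elliptic integral, and the waiting times of asymptotically optimal delay-limited ciphers follow a Bessel law. For lossless compression the minimum leakage is asymptotic to $\pi^2(|\mathcal X|-1)/(8w)$ nats per symbol.

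## I. Introduction

A content owner who does not trust the network operator would like to encrypt the data before the operator compresses it. Johnson *et al.* [1] introduced this reversed system, and Kang and Liu [2] realized it with a permutation cipher at no cost in rate. The purpose of the reversal is early protection. However, a general permutation cannot release its output until nearly the whole block has arrived, and meanwhile the plaintext sits in a buffer. This paper determines the price of permuting on the fly.

Let $X^n$ be i.i.d. with a positive distribution $P_X$ on a finite set $\mathcal X$. Let $\mathcal Y$ be a finite reconstruction alphabet, $d:\mathcal X\times\mathcal Y\to[0,\infty)$ a per-letter distortion measure, and $R(D)$ the rate-distortion function. Logarithms are natural.

A permutation cipher is a list $\pi_1,\dots,\pi_N$ of permutations of $\{1,\dots,n\}$, not necessarily distinct. A uniform key $K$, independent of $X^n$, produces the ciphertext $Z^n$ by $Z_{\pi_K(i)}=X_i$. The compressor sends $J=g(Z^n)\in\{1,\dots,M\}$. The receiver computes $\hat Y^n=\varphi(J)$ and undoes the permutation. The information leakage is $I(X^n;J)$.

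The system of [2] has the following features.

1. *Rates:* the compression rate and the key rate both approach $R(D)$.
2. *Secrecy:* the leakage is $O(\log n)$, and it is exponentially small given the type of $X^n$.
3. *Delay:* the delay and memory of the encryptor are of order $n$.

To limit these last two resources, suppose that $X_i$ arrives at time $i$ and $Z_j$ leaves at time $j+a$. The *waiting time* of $X_i$ is

$$\tau_i=\pi_K(i)+a-i. \tag{1}$$

The cipher has *memory* $a$ if $\tau_i\ge0$ for all $i$ and all keys. It has *delay* $w$ if, for some $a$, we always have $0\le\tau_i\le w$. The average of $\tau_1,\dots,\tau_n$ is exactly $a$. Memory counts stored source symbols only, and the compressor is not constrained.

An obvious way to obtain delay $w$ is to apply [2] to separate segments of length proportional to $w$. With lossless compression this reveals the type of every segment, so the leakage per symbol is of order at least $(\log w)/w$.

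Random reordering under delay constraints has been studied for other purposes. Giles and Hajek [3] consider games between a timing-channel user and a delaying jammer. Ghaderi and Srikant [4] optimize a mix by a Markov decision process, which they solve explicitly for delays 0 and 1. Their mix may inspect the symbols it reorders, whereas a permutation cipher may not. Oya, Pérez-González and Troncoso [5] view the distribution of independent delays as a linear filter, and optimize it against a least-squares estimator. We use the same filter viewpoint, but minimize mutual information over all permutation ciphers, whose waiting times may be arbitrarily dependent.

Our results hold for optimal compressors at regular distortion levels, both defined in Section II-A. They can be listed as follows.

1. *Rates:* the compression rate and the key rate are still $R(D)$.
2. *Secrecy:* the minimum leakage per symbol is $(\Gamma_{\rm d}+o(1))/w$ with delay $w$, and $(\Gamma_{\rm m}+o(1))/a$ with memory $a$.
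3. *Constants:* for lossless compression, $\Gamma_{\rm d}=\pi^2(|\mathcal X|-1)/8$ and $\Gamma_{\rm m}=(|\mathcal X|-1)/2$. For a Bernoulli$(p)$ source with Hamming distortion $0\le D<p\le\frac12$,

$$\Gamma_{\rm d}=\frac12\arccos^2\sqrt{\frac{D(1-D)}{p(1-p)}}. \tag{2}$$

Section II describes the system, Section III determines its leakage, and Section IV evaluates the constants. The lemmas are proved in the appendices.

## II. Reversed System Based on a Sliding Permutation Cipher

### A. Optimal Compressors

For every cipher, $Z^n$ is i.i.d. with distribution $P_X$ and is independent of $K$. Hence neither the distortion nor $H(J)$ depends on the cipher. A sequence of compressors is *optimal* if

$$\tfrac1n\log M\to R(D),\qquad \limsup_{n\to\infty}\ \tfrac1n\sum_i\mathsf E\,d(Z_i,\hat Y_i)\le D.$$

We call $D$ *regular* if $R(D)>0$, a unique joint distribution $P_{XY}$ attains $R(D)$, and $R$ is not affine on any open interval containing $D$. Throughout, we fix a regular $D$ and an arbitrary optimal sequence of compressors.

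Optimal compressors behave locally like the test channel. Results of this kind are known [6], and Appendix A proves the form we need.

**Lemma 1.** *Fix $\ell$, and let $Q_s$ be the distribution of $(Z_i,\hat Y_i)_{i=s+1}^{s+\ell}$. Then $\frac1n\sum_{s=0}^{n-\ell}\|Q_s-P_{XY}^\ell\|_1\to0$.*

By the singular value decomposition, the zero-mean functions of $X$ and of $Y$ have orthonormal bases $(u_\alpha)$ and $(v_\beta)$ such that $\mathsf E\,u_\alpha(X)v_\beta(Y)$ equals $\rho_\alpha\in(0,1]$ if $\alpha=\beta\le r$, and is zero otherwise. The numbers $\rho_1,\dots,\rho_r$ are the nonzero *canonical correlations*.

Lossless compression, meaning Hamming distortion with $D=0$, has $r=|\mathcal X|-1$ and all $\rho_\alpha=1$. A binary source has $r=1$. In the setting of (2) the backward channel is binary symmetric, so $\rho_1^2=1-\frac{D(1-D)}{p(1-p)}$.

### B. Sliding Permutation Cipher

A *profile* is a probability distribution $h$ on $\{0,1,2,\dots\}$. We write $\bar h$ for its mean, $\hat h(z)=\sum_jh_jz^j$, and $\mathcal P_k$ for the set of profiles supported in $\{0,\dots,k\}$.

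Take $h\in\mathcal P_k$ and an integer $b$ such that every $bh_j$ is an integer. A *frame* consists of $m$ consecutive input cells of $b$ symbols each. It is encrypted in three steps, with independent shuffles.

1. Shuffle each input cell uniformly and cut it into pieces of sizes $bh_0,\dots,bh_k$.
2. Send piece $j$ of input cell $t$ to output cell $t+j$.
3. Shuffle each of the $m+k$ output cells uniformly and concatenate them.

Frames are encrypted independently, and an incomplete last frame is left unchanged.

The first $p$ output cells contain $b\sum_jh_j\min\{m,(p-j)^+\}$ symbols. For $1\le t\le m$, this number is at least $b(t-1-\bar h)$ when $p=t-1$, and at most $b(t+k-\bar h)$ when $p=t+k$. A symbol $i$ of input cell $t$ therefore satisfies

$$-(\bar h+1)b<\pi(i)-i<(k+1-\bar h)b.$$

Thus the cipher has memory $(\bar h+1)b$ and delay $(k+2)b$, however long the frames are.

### C. Key Rate

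As with the type I cipher of [2], we shorten the key by random selection. Let $\Pi$ be any random permutation, and form a cipher from $N=M$ independent copies of it. For fixed $x^n$, let $p$ be the distribution of $g(\Pi(x^n))$ and $\hat p$ its empirical distribution over the copies. Then

$$H(p)-\mathsf EH(\hat p)=\mathsf ED(\hat p\|p)\le\sum_{j:p_j>0}\frac{\mathsf{Var}(\hat p_j)}{p_j}\le\frac MN=1. \tag{3}$$

We average over $x^n$ and recall that $H(J)$ is the same for every cipher. It follows that some cipher with $N=M$, using only permutations in the support of $\Pi$, leaks at most one nat more than $\Pi$.

## III. Information Leakage under Delay and Memory Constraints

Let $L_{\rm d}(w)$ be the upper limit, as $n\to\infty$, of the minimum of $\frac1nI(X^n;J)$ over ciphers with delay $w$ and $N\le M$. Define $L_{\rm m}(a)$ in the same way for memory $a$. For a profile $h$, put

$$F_\rho(h)=-\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(1-\rho^2|\hat h(e^{i\omega})|^2\big)\,d\omega,\qquad F(h)=\sum_{\alpha=1}^rF_{\rho_\alpha}(h), \tag{4}$$

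$$\Gamma_{\rm d}=\inf_{k\ge1,\ h\in\mathcal P_k}(k+2)F(h),\qquad \Gamma_{\rm m}=\inf_{h:\ \bar h<\infty}(\bar h+1)F(h). \tag{5}$$

The function $F$ is convex. Since $1-|\hat h(e^{i\omega})|^2\ge2h_0h_1(1-\cos\omega)$, dominated convergence shows that $F$ is finite and $\ell^1$-continuous where $h_0h_1>0$. We may therefore mix $h$ with a small amount of the uniform distribution on $\{0,1\}$, truncate, and round. Consequently, both infima in (5) may be restricted to profiles in some $\mathcal P_k$, $k\ge1$, whose $k+1$ entries are positive and rational.

**Lemma 2.** *Let $h$ be such a profile and let $\epsilon>0$. For every sufficiently large $b$ with all $bh_j$ integers, the sliding cipher with a suitable frame length satisfies*

$$\limsup_{n\to\infty}\tfrac1nI(X^n;J)\le\frac{F(h)+\epsilon}{b}.$$

The proof is in Appendix B, and its idea is as follows. After the shuffles, only the types of the cells carry information. Their fluctuations are nearly Gaussian, and the cipher passes them through the filter $h$. The information rate of the resulting Gaussian channel is (4).

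For the converse, define the *waiting-time law* of a cipher as the distribution of $\tau_i$ for a uniformly random $i$.

**Lemma 3.** *For each $b$ in an unbounded set, consider ciphers with arbitrary key sizes, block lengths tending to infinity, and a memory that depends only on $b$. Suppose that their leakages per symbol converge to $\lambda_b$, and their waiting-time laws converge to the law of $\tau^{(b)}$. Let $h^{(b)}$ be the distribution of $\lfloor(\iota+\tau^{(b)})/b\rfloor$, where $\iota$ is independent and uniform on $\{0,\dots,b-1\}$. If $h^{(b)}$ converges to a profile $h$ as $b\to\infty$, then*

$$\liminf_{b\to\infty}b\lambda_b\ge F(h).$$

The proof is in Appendix C. Whatever the cipher is, the eavesdropper can count letters in cells of length $b$. The correlation between these counts and the source counts depends only on the waiting-time law.

We now combine the lemmas. In Lemma 2, take the largest admissible $b$ with $(k+2)b\le w$, or with $(\bar h+1)b\le a$, and apply (3). This gives $\limsup wL_{\rm d}(w)\le\Gamma_{\rm d}$ and $\limsup aL_{\rm m}(a)\le\Gamma_{\rm m}$.

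Conversely, fix $k$. For delay $w$, take $b=\lceil w/k\rceil$, so that $h^{(b)}\in\mathcal P_k$. For memory $a$, take $b=\lceil a/k\rceil$, so that $h^{(b)}$ has mean $\mathsf E\tau^{(b)}/b\le k$. Distributions on the nonnegative integers with bounded means are tight, so the limits required by Lemma 3 exist along subsequences. The normalized leakage is therefore asymptotically at least $kF(h)$ for some $h$ with $h\in\mathcal P_k$ in the first case and $\bar h\le k$ in the second. This is at least $\frac k{k+2}\Gamma_{\rm d}$ or $\frac k{k+1}\Gamma_{\rm m}$ respectively. Letting $k\to\infty$, we obtain our first result.

**Theorem 1.** *For a finite-alphabet i.i.d. source, a regular distortion level and any optimal sequence of compressors,*

$$\lim_{w\to\infty}wL_{\rm d}(w)=\Gamma_{\rm d},\qquad \lim_{a\to\infty}aL_{\rm m}(a)=\Gamma_{\rm m}.$$

*The limits are unchanged if the key size is unrestricted, or if the upper limit in $n$ is replaced by a lower limit.*

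## IV. Evaluation of the Leakage

Fix $\rho\in(0,1]$, and let

$$\Phi=\arcsin\rho,\qquad W(\phi)=\sin\phi\,\cos(\Phi-\phi),\qquad \kappa(\rho)=\int_0^\Phi\sqrt{W(\phi)}\,d\phi.$$

The function $W$ is increasing on $[0,\Phi]$. For angles $\theta_0,\dots,\theta_k\in[0,\pi/2)$, define polynomials by

$$\begin{pmatrix}A_\theta(z)\\B_\theta(z)\end{pmatrix}=O_{\theta_k}\Lambda\,O_{\theta_{k-1}}\Lambda\cdots\Lambda\,O_{\theta_0}\begin{pmatrix}1\\0\end{pmatrix},\quad O_\vartheta=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix},\quad\Lambda=\begin{pmatrix}1&0\\0&z\end{pmatrix}. \tag{6}$$

This is the lossless lattice used in filter banks [7] and in magnetic resonance pulse design [8]. Here we must also control the signs of the angles and of the coefficients, because a profile is nonnegative.

**Lemma 4.**

1. *If $h\in\mathcal P_k$ and $F_\rho(h)<\infty$, then $\rho\hat h=B_\theta$ for some angles in $[0,\pi/2)$ with sum $\Phi$, and $F_\rho(h)=-\sum_j\log\cos\theta_j$.*
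2. *If the angles have sum $\Phi$ and $B_\theta$ has nonnegative coefficients, then $B_\theta=\rho\hat h$ for some $h\in\mathcal P_k$, and $F_\rho(h)\le-\sum_j\log\cos\theta_j$.*
3. *In both cases, $\rho(\bar h+1)=\sum_{j=0}^kW(\theta_0+\dots+\theta_j)$.*

The proof is in Appendix D. By convexity of $-\log\cos$, every $h\in\mathcal P_k$ satisfies

$$F_\rho(h)\ge-(k+1)\log\cos\frac{\Phi}{k+1}\ge\frac{\Phi^2}{2(k+1)}. \tag{7}$$

For $\rho=1$, the first inequality also follows from a theorem of Lachance, Saff and Varga [9] on polynomials with a prescribed zero. Next, $-\log\cos\vartheta\ge\vartheta^2/2$ and the Cauchy–Schwarz inequality give

$$(\bar h+1)F_\rho(h)\ge\frac1{2\rho}\Big(\sum_j\theta_j\sqrt{W(\theta_0+\dots+\theta_j)}\Big)^2\ge\frac{\kappa(\rho)^2}{2\rho}, \tag{8}$$

because the sum is an upper Riemann sum for $\kappa(\rho)$. The next lemma, proved in Appendix E, supplies matching profiles.

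**Lemma 5.**

1. *If $k\ge1$ and all angles equal $\vartheta=\Phi/(k+1)$, the coefficient of $z^j$ in $B_\theta$, for $0\le j\le k$, is*
$$\sin\vartheta\cos^k\vartheta\sum_{i\ge0}(-1)^i\binom ji\binom{k-j}i\tan^{2i}\vartheta>0. \tag{9}$$
2. *$\inf_h(\bar h+1)F_\rho(h)\le\kappa(\rho)^2/(2\rho)$.*
3. *For the uniform profile on $\{0,\dots,k\}$, $\lim_{k\to\infty}(k+2)F_\rho(h)\le0.53\,\Phi^2$.*

By Lemma 4, dividing (9) by $\rho$ gives a profile $h^*\in\mathcal P_k$ that attains the first bound in (7). Hence $(k+2)F_\rho(h^*)\to\Phi^2/2$. The uniform profile does not depend on $\rho$, so it serves all the canonical correlations at once. Together with (7) and (8), this proves the following.

**Theorem 2.** *If $\rho_1=\dots=\rho_r=\rho$, the constants in Theorem 1 are*

$$\Gamma_{\rm d}=\frac r2\arcsin^2\rho,\qquad \Gamma_{\rm m}=\frac{r\,\kappa(\rho)^2}{2\rho}.$$

*For arbitrary canonical correlations,*

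$$0.5\sum_\alpha\arcsin^2\rho_\alpha\le\Gamma_{\rm d}\le0.53\sum_\alpha\arcsin^2\rho_\alpha,\qquad \Gamma_{\rm m}\ge\sum_\alpha\frac{\kappa(\rho_\alpha)^2}{2\rho_\alpha}.$$

Since $\kappa(1)=1$, the constants stated in the Introduction follow.

Finally, we identify the waiting times of optimal ciphers when $\rho_1=\dots=\rho_r=\rho$. For each $w$, take ciphers of delay $w$ whose leakages per symbol converge to $\lambda_w$, and whose waiting-time laws converge to the law of $\tau^{(w)}$. Suppose that $w\lambda_w\to\Gamma_{\rm d}$, and let $\xi$ be a subsequential limit in distribution of $\tau^{(w)}/w$.

Let $h\in\mathcal P_k$ be the distribution of $\lfloor\eta+k\xi\rfloor$, where $\eta$ is independent and uniform on $[0,1)$. Lemma 3 with $b=\lceil w/k\rceil$ gives $kF(h)\le\Gamma_{\rm d}$. Expanding the logarithm in (4) shows that $F(h)-\frac{r\rho^2}2\|h\|_2^2$ is convex. Since $h^*$ minimizes $F$ on $\mathcal P_k$,

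$$\|h-h^*\|_1^2\le(k+1)\|h-h^*\|_2^2\le\frac{2(k+1)}{r\rho^2}\Big(\frac{\Gamma_{\rm d}}k-F(h^*)\Big)\longrightarrow0\qquad(k\to\infty).$$

After rescaling by $1/k$, the distribution $h$ converges to the law of $\xi$. The $i$-th term of the sum in (9) is at most $1/(i!)^2$ in absolute value (Appendix E). Hence $(k+1)h^*_j$ is bounded, and it converges to $\frac\Phi\rho\sum_i(-\Phi^2t(1-t))^i/(i!)^2$ when $j/k\to t$. This series is a Bessel function, and it determines the law of $\xi$.

**Theorem 3.** *In the setting of Theorem 1, suppose that $\rho_1=\dots=\rho_r=\rho$. For any ciphers as above with $w\lambda_w\to\Gamma_{\rm d}$, the normalized waiting time $\tau^{(w)}/w$ converges in distribution to the density*

$$\frac{\arcsin\rho}{\rho}\ \mathsf J_0\Big(2\sqrt{t(1-t)}\,\arcsin\rho\Big),\qquad0\le t\le1,$$

*where $\mathsf J_0$ is the Bessel function of order zero.*

## V. Conclusion

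For optimal compressors at regular distortion levels, we determined the first-order leakage of permutation ciphers with limited delay or memory. Sliding ciphers attain it at the minimum key rate. When the canonical correlations coincide, both constants are explicit, and so is the optimal waiting-time law under a delay constraint. For unequal correlations we have the variational formulas (5) but no closed form. We have not studied compressors that spend extra rate to reduce the leakage.

## Appendix A: Proof of Lemma 1

Let $Q$ be a random distribution on $\mathcal X\times\mathcal Y$ with first marginal $P_X$, mutual information $I_Q$ and distortion $d_Q$. We claim that

$$\mathsf EI_Q\le R(D)\ \text{ and }\ \mathsf Ed_Q\le D\quad\Longrightarrow\quad Q=P_{XY}\ \text{almost surely}. \tag{10}$$

Indeed, equality must hold throughout $R(D)\ge\mathsf EI_Q\ge\mathsf ER(d_Q)\ge R(\mathsf Ed_Q)\ge R(D)$. The function $R$ is strictly decreasing where it is positive, so $\mathsf Ed_Q=D$. Equality in Jensen's inequality and regularity then give $d_Q=D$ almost surely, and uniqueness gives (10).

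The distributions $P_{X|Y=y}$ with $P_Y(y)>0$ are linearly independent. Otherwise a nontrivial relation $\sum_yc_yP_{X|Y=y}=0$ would give two distributions $(P_Y\pm\epsilon c)P_{X|Y}$, and a fair choice between them would contradict (10).

Now fix a residue class of $s$ modulo $\ell$, so that the corresponding segments are disjoint. Choose $s$ uniformly from this class, and let $Q$ be any subsequential limit in distribution of $Q_s$. Since the segments of $Z^n$ are independent, their mutual informations with the corresponding segments of $\hat Y^n$ sum to at most $\log M$. Thus

$$\ell R(D)\ge\mathsf EI_Q(Z^\ell;Y^\ell)\ge\mathsf E\sum_{i=1}^\ell I_Q(Z_i;Y_i),$$

and the mean distortion is at most $D$. Applying (10) at a uniformly random position shows that almost surely every pair $(Z_i,Y_i)$ has distribution $P_{XY}$ under $Q$.

Both inequalities are therefore equalities. Hence $H_Q(Z^\ell|Y^\ell)=\sum_iH_Q(Z_i|Y_i)$, which means that $Q_{Z^\ell|Y^\ell}=P_{X|Y}^\ell$. By linear independence, this channel is injective on distributions over $(\operatorname{supp}P_Y)^\ell$. Its output is $P_X^\ell$, so its input is $P_Y^\ell$. Thus $Q=P_{XY}^\ell$ almost surely, and the lemma follows. ∎

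## Appendix B: Proof of Lemma 2

*Step 1: replacing the compressor by the test channel.* Consider one frame of length $\ell$, and let $Y^\ell$ be obtained from $Z^\ell$ through the memoryless channel $P_{Y|X}$. Write $\mathbf X_i,\mathbf Z_i,\hat{\mathbf Y}_i$ for the $i$-th frame of the actual system. The pairs $(\mathbf X_i,\mathbf Z_i)$ are independent, so

$$H(J|X^n)=H(Z^n|X^n)-H(Z^n|X^n,J)\ge\sum_iI(\mathbf Z_i;\hat{\mathbf Y}_i|\mathbf X_i).$$

The frame permutation is independent of $(\mathbf Z_i,\hat{\mathbf Y}_i)$. By Lemma 1 and continuity, the right side is $\frac n\ell I(Z^\ell;Y^\ell|X^\ell)+o(n)$. Also $H(J)\le nR(D)+o(n)$, and $I(Z^\ell;Y^\ell|X^\ell)=\ell R(D)-I(X^\ell;Y^\ell)$. Therefore

$$\limsup_{n\to\infty}\tfrac1nI(X^n;J)\le\tfrac1\ell I(X^\ell;Y^\ell). \tag{11}$$

*Step 2: reduction to a fixed number of cells.* Let $S_t$ be the letter counts of input cell $t$, and $T_p$ those of output cell $p$ of $Y^\ell$. The joint distribution of $(X^\ell,Y^\ell)$ is invariant under separate permutations within input cells and within output cells. For a frame of $m$ cells, it follows that

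$$I(X^{mb};Y^{mb})=I(S_1^m;T_1^{m+k})=\sum_{t=1}^me(t,m),\qquad e(t,m)=I(S_t;S_1^{t-1},T_1^{m+k}).$$

Here piece $(t,j)$ consists of $bh_j$ i.i.d. pairs with distribution $P_{XY}$, and different pieces are independent. The piece contributes to $S_t$ and $T_{t+j}$.

In a longer frame of $m'$ cells, suppose that cell $t'$ is the $t$-th cell of a window of $m$ input cells. Reveal all pieces originating outside the window. They are independent of the pieces inside, so $e(t',m')\le e(t,m)$. For fixed $t$, such a window exists for all but $m-1$ values of $t'$, and every term is at most $b\log|\mathcal X|$. Averaging over $t<m$ gives

$$\limsup_{m'\to\infty}\frac{I(X^{m'b};Y^{m'b})}{m'}\le\frac{I(S_1^{m-1};T_1^{m+k})}{m-1}, \tag{12}$$

where the right side refers to a frame of $m$ cells. Omitting $S_m$ keeps this bound finite as $b\to\infty$, even when $\rho_\alpha=1$.

*Step 3: the Gaussian limit.* We use the local limit theorem [10, §22]. Let $\Sigma_\nu$ be a sum of $\nu$ i.i.d. bounded vectors in $\mathbb Z^q$, and suppose that differences of points in their support generate $\mathbb Z^q$. Let $\gamma$ be the centered Gaussian density with the covariance of one summand. The theorem states that the distribution $p_\nu$ of $\Sigma_\nu$ satisfies

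$$\sup_x\big|\nu^{q/2}p_\nu(x)-\gamma\big((x-\mathsf E\Sigma_\nu)/\sqrt\nu\big)\big|\to0.$$

It follows that

$$H(\Sigma_\nu)-\tfrac q2\log\nu\to-\textstyle\int\gamma\log\gamma. \tag{13}$$

For the lower bound, $-\log(\nu^{q/2}p_\nu(\Sigma_\nu))$ is bounded below and converges in distribution, so Fatou's lemma applies. For the upper bound, add independent noise uniform on the unit cube and use the Gaussian maximum entropy inequality.

Discard the letters with $P_Y(y)=0$, and drop one redundant count from each cell. If $b_0$ is the least common denominator of the $h_j$, then $(S_1^{m-1},T_1^{m+k})$ is a sum of $b/b_0$ i.i.d. lattice vectors. To verify the generating condition, suppose that a character of the lattice is almost surely constant on one summand.

Such a character is specified by functions $f_t(x)$ and $f'_p(y)$ with values in $\mathbb R/2\pi\mathbb Z$, vanishing at the dropped letters, with $f_m=0$. By independence, $f_t(X)+f'_{t+j}(Y)$ is almost surely constant for every piece $(t,j)$. Hence $f_t=0$ if and only if $f'_{t+j}=0$. Since $k\ge1$ and all $h_j>0$, the pieces connect all the cells. The character is therefore trivial, as required.

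We apply (13) to the joint vector and its two marginals. As $b\to\infty$, the mutual information on the right of (12) converges to that of Gaussian vectors with the same covariances. Output cell $p$ has $bc_p$ symbols, where $c_p=\sum_{t=1}^mh_{p-t}\le1$. The normalized sums of $u_\alpha$ over input cell $t$ and of $v_\alpha$ over output cell $p$ have correlation $\rho_\alpha h_{p-t}/\sqrt{c_p}$. Thus

$$I(S_1^{m-1};T_1^{m+k})\to-\frac12\sum_\alpha\log\det(I-\rho_\alpha^2G'),\qquad G_{st}=\sum_p\frac{h_{p-s}h_{p-t}}{c_p}, \tag{14}$$

where $G'$ is the $m\times m$ matrix $G$ with its last row and column deleted.

*Step 4: large $m$.* All but at most $2k$ rows of $G'$ agree with the Toeplitz matrix with symbol $|\hat h|^2$. By Szegő's theorem [11], the eigenvalue distribution of that matrix converges to the distribution of $|\hat h(e^{i\omega})|^2$ for uniform $\omega$. A perturbation of bounded rank does not change this limit.

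It remains to control eigenvalues near 1. The matrix $G$ is symmetric and stochastic, with $G_{t,t+1}\ge h_0h_1$. So for $x\in\mathbb R^m$ with $x_m=0$,

$$x^{\mathsf T}(I-G)x=\sum_{s<t}G_{st}(x_s-x_t)^2\ge h_0h_1\sum_{t<m}(x_t-x_{t+1})^2.$$

As a form in $x_1,\dots,x_{m-1}$, the last sum has eigenvalues $4\sin^2\frac{(2i-1)\pi}{2(2m-1)}\ge(i/m)^2$. The $i$-th smallest eigenvalue of $I-\rho_\alpha^2G'$ is therefore at least $h_0h_1(i/m)^2$. Hence the logarithms of the eigenvalues are uniformly integrable, and the limit in (14), divided by $m-1$, tends to $F(h)$.

We now choose $m$ large, then $b$ large, and finally $m'$ large in (12). Substituting into (11) with $\ell=m'b$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Fix $b$, and let $a$ be the memory. Choose $s$ uniformly from $\{a,\dots,n-\lceil\sqrt n\rceil\}$, independently of everything else, and set

$$\tilde X_i=X_{s+i},\qquad\tilde\tau_i=\tau_{s+i},\qquad\tilde Z_i=Z_{s-a+i},\qquad\tilde Y_i=\hat Y_{s-a+i}.$$

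Along a subsequence of block lengths, all finite-dimensional distributions converge. We keep the same notation for the limit, in which $\tilde X$ is i.i.d., each $\tilde\tau_i$ has the law of $\tau^{(b)}$, and $\tilde X_i=\tilde Z_{i+\tilde\tau_i}$ by (1).

Given $s$, the waiting times are functions of $K$, which is independent of $(Z^n,\hat Y^n)$. Lemma 1 therefore shows that, in the limit, the pairs $(\tilde Z_i,\tilde Y_i)$ are i.i.d. with distribution $P_{XY}$ and are independent of $\tilde\tau$.

Before the limit, $\tilde X^{mb}$ is independent of $s$, so $I(\tilde X^{mb};\tilde Y^{m'b})\le I(\tilde X^{mb};J|s)$. Splitting the values of $s$ by their residue modulo $mb$ gives $\sum_sI(X_{s+1}^{s+mb};J)\le mb\,I(X^n;J)$. Hence, in the limit,

$$I(\tilde X^{mb};\tilde Y^{m'b})\le mb\lambda_b\qquad\text{for all }m,m'. \tag{15}$$

Let $u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_r)$. For $t\le m$ and $p\le m'$, define

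$$U_t=b^{-1/2}\sum_{i=(t-1)b+1}^{tb}u(\tilde X_i),\qquad V_p=b^{-1/2}\sum_{i=(p-1)b+1}^{pb}v(\tilde Y_i).$$

The vectors $U$ and $V$ have identity covariances and fourth moments bounded uniformly in $b$. Since $\tilde\tau$ is independent of $(\tilde Z,\tilde Y)$,

$$\mathsf E\,U_tV_p^{\mathsf T}=h^{(b)}_{p-t}\operatorname{diag}(\rho_1,\dots,\rho_r).$$

Let $b\to\infty$ along a subsequence that attains $\liminf b\lambda_b$ and on which $(U,V)$ converges in distribution to some $(U^*,V^*)$. By the central limit theorem, $U^*$ is standard Gaussian. The vector $V^*$ has identity covariance, and the cross-covariance is $C=(h_{p-t})_{t,p}\otimes\operatorname{diag}(\rho_\alpha)$.

The pair need not be jointly Gaussian. However, $U^*-CV^*$ has covariance $I-CC^{\mathsf T}$, so the maximum entropy inequality bounds the conditional entropy of $U^*$ given $V^*$. Together with (15) and the lower semicontinuity of mutual information, this yields

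$$m\liminf_{b\to\infty}b\lambda_b\ge I(U^*;V^*)\ge-\tfrac12\log\det(I-CC^{\mathsf T}).$$

As $m'\to\infty$, $CC^{\mathsf T}$ tends to $\mathsf T_m\otimes\operatorname{diag}(\rho_\alpha^2)$, where $\mathsf T_m$ is the $m\times m$ Toeplitz matrix with symbol $|\hat h|^2$. We divide by $m$ and let $m\to\infty$. Since $-\log(1-\rho_\alpha^2x)$ is nonnegative and lower semicontinuous on $[0,1]$, Szegő's theorem gives the lower bound $F(h)$. ∎

## Appendix D: Proof of Lemma 4

The matrices in (6) are unitary for $|z|=1$, so $|A_\theta|^2+|B_\theta|^2=1$ on the unit circle. Also,

$$A_\theta(0)=\prod_j\cos\theta_j,\qquad (A_\theta(1),B_\theta(1))=\Big(\cos\sum_j\theta_j,\ \sin\sum_j\theta_j\Big). \tag{16}$$

*Part 1.* Consider the symmetric random walk whose step is the difference of two independent samples of $h$. Let $\nu$ be the first time it is strictly positive, and $\zeta\in\{1,\dots,k\}$ its value at that time. The Wiener–Hopf factorization [12, XVIII.3] states that, for a constant $c\ge0$ and $|z|=1$,

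$$1-\rho^2|\hat h(z)|^2=c\,\big|1-\mathsf E[\rho^{2\nu}z^\zeta;\nu<\infty]\big|^2.$$

Here $c>0$ because $F_\rho(h)<\infty$. Put $A(z)=\sqrt c\,(1-\mathsf E[\rho^{2\nu}z^\zeta;\nu<\infty])$ and $B=\rho\hat h$. Then $A(1)\ge0$, and $A$ has no zeros in the open unit disc. Jensen's formula gives $F_\rho(h)=-\log A(0)$. The polynomials have degree at most $k$ and satisfy

$$|A|^2+|B|^2=1\ \text{ on }|z|=1,\qquad A_0>0,\qquad A_i\le0\ \ (i\ge1),\qquad B_i\ge0\ \ (i\ge0). \tag{17}$$

We show by induction on $k$ that every pair satisfying (17) has the form (6). The case $k=0$ is immediate. For $k\ge1$, let $\theta_k=\arctan(B_0/A_0)$, and rotate $(A,B)$ by $O_{-\theta_k}$ to obtain $(\tilde A,\tilde B)$. Then $\tilde A_0>0$ and $\tilde B_0=0$, while $\tilde B_i=B_i\cos\theta_k-A_i\sin\theta_k\ge0$ for $i\ge1$.

For $i\ge1$, the coefficient of $z^i$ in $|A|^2+|B|^2$ vanishes. Hence

$$\sqrt{A_0^2+B_0^2}\ \tilde A_i=A_0A_i+B_0B_i=-\sum_{j\ge1}(A_jA_{j+i}+B_jB_{j+i})\le0,$$

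with equality for $i=k$. Thus $(\tilde A,\tilde B/z)$ has degree at most $k-1$ and satisfies (17), which completes the induction.

Every intermediate pair has $B(1)\ge0$, so by (16) every partial sum of the angles has nonnegative sine. The increments lie in $[0,\pi/2)$, so the partial sums stay in $[0,\pi]$. The total has sine $\rho$ and nonnegative cosine, and therefore equals $\Phi$. The formula for $F_\rho(h)$ follows from (16).

*Part 2.* By (16), $B_\theta(1)=\rho$. By Jensen's formula,

$$F_\rho(h)=-\frac1{2\pi}\int_{-\pi}^\pi\log|A_\theta(e^{i\omega})|\,d\omega\le-\log A_\theta(0).$$

*Part 3.* Differentiating (6) at $z=1$ gives $\rho\bar h=B_\theta'(1)=\sum_{j=0}^{k-1}W(\theta_0+\dots+\theta_j)$. We then add $W(\Phi)=\rho$. ∎

## Appendix E: Proof of Lemma 5

Put $x_j=\tan\theta_j$. Expand (6) according to the rotations at which an off-diagonal entry is used. The coefficient of $z^{k-p}$ in $B_\theta$ is then

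$$\Big(\prod_j\cos\theta_j\Big)\sum_{i\ge0}(-1)^i\sigma_i(p),\qquad\sigma_i(p)=\sum_{\substack{0\le j_0<j_1<\dots<j_{2i}\le k\\ j_0-j_1+\dots+j_{2i}=p}}x_{j_0}x_{j_1}\cdots x_{j_{2i}}. \tag{18}$$

This is nonnegative whenever $\sigma_i(p)$ is nonincreasing in $i$.

*Part 1.* The gaps between the indices $-1,j_0,\dots,j_{2i},k+1$ alternately form compositions of $p+1$ and of $k-p+1$, each into $i+1$ parts. So there are $\binom pi\binom{k-p}i$ tuples in (18), which gives the expression in (9). This is the familiar path count for Feynman's checkerboard.

Since $\vartheta\le\pi/4$, we have $\tan\vartheta\le4\vartheta/\pi\le2/(k+1)$. The ratio of consecutive nonzero terms is therefore

$$\frac{(p-i)(k-p-i)}{(i+1)^2}\tan^2\vartheta<\frac1{(i+1)^2},$$

and the alternating sum is positive.

*Part 2.* We first show that $B_\theta$ has nonnegative coefficients if $(x_j)$ is positive and log-concave and

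$$\sum_j(k-j)x_j^2\le1. \tag{19}$$

In a tuple contributing to $\sigma_i(p)$ with $i\ge1$, replace $j_0,j_1,j_2$ by the single index $j'=j_0-j_1+j_2$. Since $j_0<j'<j_2$, the new tuple contributes to $\sigma_{i-1}(p)$. Log-concavity gives $x_{j_0}x_{j_1}x_{j_2}\le x_{j_1}^2x_{j'}$. The old tuple is determined by the new one and the pair $j_1<j_2$. Hence $\sigma_i(p)\le\sigma_{i-1}(p)\sum_j(k-j)x_j^2$, which proves the claim.

Now fix a small $\delta>0$. Solve $\dot\phi=\sqrt{W(\phi)}$ from $\phi(0)=\delta$ until the time $T$ at which $\phi(T)=\Phi$. The function $\sqrt W$ is concave, being the geometric mean of two concave functions. Since $\frac d{dt}\log\dot\phi=(\sqrt W)'(\phi)$, the function $\dot\phi$ is log-concave.

Set $x_j=\mu_k\frac Tk\dot\phi(jT/k)$, with $\mu_k$ chosen so that $\sum_j\theta_j=\Phi$. As $k\to\infty$, we have $\mu_k\to\mu=\Phi/(\Phi-\delta)$. The left side of (19) tends to $\mu^2$ times

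$$\int_0^T(T-t)\dot\phi^2dt=\iint_{\delta<\phi<\psi<\Phi}\sqrt{\frac{W(\phi)}{W(\psi)}}\,d\phi\,d\psi\le\int_0^{\pi/2}\!\!\int_0^\psi\sqrt{\frac{\sin\phi}{\sin\psi}}\,d\phi\,d\psi.$$

By the Cauchy–Schwarz inequality, the inner integral is at most $\sqrt{\psi\tan(\psi/2)}\le\psi\sqrt{2/\pi}$. The double integral is thus at most $\frac{\pi^2}8\sqrt{2/\pi}<0.99$. So (19) holds for small $\delta$ and large $k$, and Lemma 4 gives a profile $h$.

When $jT/k\to t$, the partial sum $\theta_0+\dots+\theta_j$ tends to $\mu(\phi(t)-\delta)$, which is at most $\phi(t)$. Moreover, $\int_0^T\dot\phi^2dt=\int_0^TW(\phi)\,dt\le\kappa(\rho)$. Parts 2 and 3 of Lemma 4 now give

$$\limsup_{k\to\infty}\frac kTF_\rho(h)\le\frac{\mu^2\kappa(\rho)}2,\qquad\limsup_{k\to\infty}\frac Tk\,\rho(\bar h+1)\le\kappa(\rho).$$

We multiply these bounds and let $\delta\to0$.

*Part 3.* Substitute $\omega=2x/(k+1)$ in (4). For the uniform profile,

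$$|\hat h|=\frac{|\sin x|}{(k+1)\,|\sin(x/(k+1))|}.$$

This is at most $\cos(x/2)$ for $|x|\le2$, and at most $\pi/(2|x|)$ on the rest of the range. By dominated convergence,

$$2(k+1)F_\rho(h)\to\sum_{i\ge1}\frac{\rho^{2i}}{i}\cdot\frac1\pi\int_{\mathbb R}\Big(\frac{\sin x}x\Big)^{2i}dx\le\sum_{i\ge1}\frac{\rho^{2i}}{i^{3/2}}.$$

The last step is Ball's inequality [13], which states that $\frac1\pi\int_{\mathbb R}|\sin x/x|^sdx\le\sqrt{2/s}$ for $s\ge2$. We compare the final series with

$$\arcsin^2\rho=\sum_{i\ge1}\frac{4^i\rho^{2i}}{2i^2\binom{2i}i}.$$

The ratio of their $i$-th coefficients is $2\sqrt i\binom{2i}i4^{-i}$, which increases with $i$. The ratio of the two series therefore increases with $\rho$. At $\rho=1$ it equals $\frac4{\pi^2}\sum_ii^{-3/2}<1.06$. ∎
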